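# Lower Bounds for Sparse Coding on Curved Manifolds

Claude

*Autonomous unpublished manuscript*

**Abstract** In the union bound for evasive distributions, a code that selects $s$ out of $K$ atoms enters through the term $s\ln K$. We show that on a manifold whose second fundamental form is nondegenerate on low rank matrices, $s$ can be replaced by any number exceeding $(s-1)/2+\sqrt{2s}$. This holds for all dictionaries, for unbounded coefficients, and for all distributions whose dimension is at least a fixed fraction of that of the manifold. The dimension must be large compared to $s$, and the error must lie below a threshold set by $s$ and the regularity of the data, uniformly in the dimension. Examples include Gaussian kernel features and generic manifolds whose codimension is a large multiple of their dimension. An explicit dictionary attains $(s+1)/2$ on quadratic manifolds, so the factor $1/2$ is best possible. For $s=2,3$ we obtain the exact constant.

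## 1 Introduction

Sparse coding approximates a point $x$ of a real Hilbert space $\mathcal H$, such as $\mathbb R^N$, by a combination of $s$ atoms from a dictionary $D=[D_1,\dots,D_K]$. The reconstruction error is

$$e_s(x,D)=\min_{\|y\|_0\le s}\|x-Dy\|.$$

Maurer, Pontil and Baldassarre [14] call a distribution *evasive* if it gives exponentially little mass to the neighbourhood of each low dimensional subspace. They bound the error from below by summing over the at most $K^s$ subspaces spanned by $s$ atoms. The same count underlies the bounds in [1, 7]. It treats a dictionary as an arbitrary list of subspaces and ignores that these subspaces share atoms.

In this paper we show that on curved data the sharing costs about half of the term $s\ln K$. We consider data $X=\phi(Z)$, where $Z$ takes values in the unit ball $B_d$ of $\mathbb R^d$. For a symmetric matrix $A$ we write $|||A|||$ for its operator norm and $\phi''(z)[A]=\sum_{ij}A_{ij}\partial_i\partial_j\phi(z)$.

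**Definition 1** Let $r\in\mathbb N$, $L\ge1$ and $0<\Delta\le d$. A $C^3$ map $\phi$ from a neighbourhood of $B_d$ to $\mathcal H$ is *$(r,L)$-curved* if $\phi,\phi',\phi'',\phi'''$ have norm at most $L$ on $B_d$ and

$$\|\phi'(z)v+\phi''(z)[A]\|\ge(\|v\|+|||A|||)/L\tag{1}$$

for all $z\in B_d$, $v\in\mathbb R^d$ and symmetric $A$ of rank at most $r$. The variable $Z$ is *$(\Delta,L)$-spread* if $\Pr\{\|Z-z\|\le\rho\}\le L^d\rho^\Delta$ for all $z$ and all $\rho>0$.

A density bounded by $L^d$ relative to the uniform distribution on $B_d$, as in [14, Example 24.2], is $(d,L)$-spread. Smaller values of $\Delta$ admit singular distributions. The following examples are verified in Sect. 3.4.

*Example 1 (Feature maps)* The map $z\mapsto(z,zz^\top)$ and the feature map of the kernel $e^{-\|z-z'\|^2/2}$ are $(r,4)$-curved for all $r$ and $d$.

*Example 2 (Generic manifolds)* Let $\phi_0$ be any $C^3$ map into $\mathbb R^N$ with $N>(r+2)d$. For almost every quadratic polynomial map $q$, the map $\phi_0+q$ is $(r,L)$-curved for some $L$.

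Curved images of spread variables are evasive, and for $s\le d$ and $\varepsilon\le1$ the union bound gives

$$\Pr\{e_s(X,D)\le\varepsilon\}\le C^dK^s\varepsilon^{\Delta-s},\tag{2}$$

with $C=C(L)$ (Sect. 3.4). For large $d$ and small $\varepsilon$ this rules out accuracy $\varepsilon$ roughly as long as $s\ln K<\Delta\ln(1/\varepsilon)$. For the flat map $\phi(z)=z$ and $\Delta=d$ that threshold is correct. Our main result replaces $s$ by

$$\kappa_2=\tfrac32,\qquad \kappa_s=\min\Big\{s-1,\ \frac{s-1}2+\sqrt{2s}\Big\}\quad(s\ge3).$$

**Theorem 1** *For every $s\ge2$ and $\eta\in(0,1)$ there are $r,d_0\in\mathbb N$ and $\gamma>0$, and for every $L\ge 1$ there is $\varepsilon_0=\varepsilon_0(s,\eta,L)>0$, with the following property. Suppose that $d\ge d_0$, that $\phi$ is $(r,L)$-curved, and that $Z$ is $(\Delta,L)$-spread with $\Delta\ge\eta d$. If $0<\varepsilon\le\varepsilon_0$ and*

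$$(\kappa_s+\eta)\ln K\le\Delta\ln(1/\varepsilon),$$

*then every dictionary $D$ with $K$ atoms satisfies*

$$\Pr\{e_s(\phi(Z),D)\le\varepsilon\}\le\varepsilon^{\gamma d}.$$

The bound holds for each individual curved manifold, and neither the atoms nor the coefficients are constrained. The next result limits any further improvement.

**Theorem 2** *Let $\phi$ have first and second derivatives of norm at most $L$ on $B_d$. Suppose that $\phi$ is a polynomial map of degree at most two, or that $s=2$. Then for every $\varepsilon\in(0,1)$ there is a dictionary with $e_s(\phi(z),D)\le\varepsilon$ for all $z\in B_d$ and*

$$\frac{s+1}2\ln K\le d\ln(C/\varepsilon),$$

*where $C$ depends only on $s$ and $L$.*

Thus the best constant in Theorem 1 lies between $(s+1)/2$ and $\kappa_s$. These agree for $s=2,3$. For $s\ge4$ we leave a gap of at most $\sqrt{2s}$. Our values of $d_0$ and $1/\varepsilon_0$ are very large, and we make no claim when $s$ is comparable to $d$.

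Earlier work on manifolds includes upper bounds with $d+1$ atoms per point [3, 12] and studies of the scaling of sparse autoencoders [15, 18]. We know of no published lower bound for unrestricted dictionaries on such data that improves the exponent in (2).

The closest precedent for the factor $1/2$ is in data structures. Korten, Pitassi and Impagliazzo [11], followed by Guruswami, Lyu and Yuan [9], improve the space exponent $1/t$ to $2/t$ for $t$ probes into words of bounded size, when the queries are sufficiently independent. We borrow the idea of splitting a support into two parts and looking for closed walks. Two new obstacles arise here. Real coefficients of unbounded size destroy the cancellation along a walk, and nearby points of a manifold are almost linearly dependent. Lemma 1 removes the first obstacle. For the second we compare the scales at which the two parts locate $Z$.

## 2 Applications and Examples

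### 2.1 The Size of the Dictionary

Let $K(\varepsilon)$ be the least number of atoms for which $E\,e_s(X,D)^2\le\varepsilon^2$ is possible. Such a dictionary has $\Pr\{e_s\le2\varepsilon\}\ge3/4$. Under the assumptions of Theorem 1, with $\Delta=d$ and $\varepsilon$ small enough, we therefore have

$$\ln K(\varepsilon)\ge\frac{d}{\kappa_s+\eta}\ln\frac1{2\varepsilon}.$$

Flat data have $\ln K(\varepsilon)\sim(d/s)\ln(1/\varepsilon)$ as $d\to\infty$ and $\varepsilon\to0$. For large $s$, curvature thus forces the size of the dictionary to be almost squared.

For two atoms, Theorems 1 and 2 determine the asymptotics $\ln K(\varepsilon)\sim(2d/3)\ln(1/\varepsilon)$ for every family of maps that are $(r,L)$-curved for all $r$, with $L$ fixed. For three atoms and quadratic maps the corresponding constant is $d/2$.

### 2.2 Kernel Methods and Additive Quantization

The dimension of $\mathcal H$ plays no role, so Theorem 1 applies to sparse coding in the feature space of the Gaussian kernel, in the setting of [13]. Atoms need not be feature vectors of inputs.

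It also applies to additive quantization [4], which sums one word from each of $s$ codebooks. The coefficients in the proof of Theorem 2 do not depend on the data and can be absorbed into the codebooks. In the cases covered by Theorem 2, the two bounds therefore hold for additive quantizers as well.

### 2.3 Approximate Sparsity and Noise

Suppose that $\|D_i\|\le1$, and let $y^s$ retain the $s$ largest coefficients of $y$ in absolute value. Under the assumptions of Theorem 1, the triangle inequality shows that with probability at least $1-\varepsilon^{\gamma d}$

$$\|\phi(Z)-Dy\|+\|y-y^s\|_1>\varepsilon\qquad\text{for every }y\in\mathbb R^K.$$

This is the counterpart of [14, Theorem 24.2] with the improved dependence on $K$. Since $e_s(\cdot,D)$ is 1-Lipschitz, adding noise of norm at most $\varepsilon/2$ to the data leaves the lower bound $\varepsilon/2$.

## 3 Proofs

We write $[s]=\{1,\dots,s\}$ and $T^c=[s]\setminus T$. A ball of radius $\rho\ge\sigma$ in dimension $k$ has a $\sigma$-net of at most $(3\rho/\sigma)^k$ points. Since $B_d$ has volume at most $(2\pi e/d)^{d/2}$, a ball of radius $\rho\ge\sigma$ in $\mathbb R^d$ meets at most

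$$(9\rho/\sigma)^d\tag{3}$$

cells of a cubic grid whose cells have diameter $\sigma$. The *cubes of level $t$* are the half-open cells of $2^{-t}d^{-1/2}\mathbb Z^d$. They are nested and have diameter $2^{-t}$.

### 3.1 Fixing the Coefficients

Consider a finite bipartite multigraph with edge set $\Omega\neq\emptyset$, in which the edge $e$ joins $a(e)$ to $b(e)$. Each vertex $v$ has a weight $\mu(v)>0$. For $E\subseteq\Omega$, let $\mu(E)$ be the total weight of the vertices met by $E$.

**Lemma 1** *For $s\in\mathbb N$ and $\delta\in(0,1)$ there is $c_0$ such that the following holds. Let each vertex $v$ carry a subspace $M_v\subseteq\mathcal H$ of dimension at most $s$. Let each edge carry a vector $x_e$ with $\|x_e\|\le1$ and $\operatorname{dist}(x_e,M_{a(e)}+M_{b(e)})\le\varepsilon$, where $0<\varepsilon\le1$. Then there are a nonempty $E\subseteq\Omega$ and vectors $f_v$ such that*

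$$\|x_e-f_{a(e)}-f_{b(e)}\|\le4\varepsilon\qquad(e\in E),$$

*and every vertex $v$ met by $E$ has degree at least $\mu(v)/\Lambda$ in $E$, where*

$$\Lambda=(c_0/\varepsilon)^{c_0}\,\mu(\Omega)/|\Omega|^{1-\delta}.$$

The proof combines an extremal subgraph in the manner of [6], a regularized form of Forster's transform [8], and hashing by random hyperplanes [5].

*Proof* Choose a nonempty $E_1\subseteq\Omega$ minimizing $\mu(E_1)/|E_1|^{1-\delta}$. Write the projection of $x_e$ onto $M_{a(e)}+M_{b(e)}$ as $u_e-u_e'$, with $u_e\in M_{a(e)}$ and $u'_e\in M_{b(e)}$. Then $\|u_e-u_e'\|\le1$. Choose an integer $J\geq1$ so large that, with $\alpha=8(2/3)^J$,

$$(J+1)^s<\alpha^{-\delta}/4,\tag{4}$$

and put $R=8(3/2)^J$.

*Step 1: a change of metric.* On the finite dimensional span of all the $M_v$, maximize

$$\ln\det\Sigma-\frac R{|E_1|}\sum_{e\in E_1}\ln(1+\langle u_e,\Sigma u_e\rangle)$$

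over $0\prec\Sigma\preceq I$. The maximum exists because the objective is at most $\ln\det\Sigma$. Put $W=\Sigma^{1/2}$ and

$$\Theta=\frac1{|E_1|}\sum_{e\in E_1}\frac{(Wu_e)(Wu_e)^\top}{1+\|Wu_e\|^2}.$$

For a unit vector $\omega$, the derivative of the objective along $W(I+t\omega\omega^\top)W$ at $t=0$ is $1-R\langle\omega,\Theta\omega\rangle$. Small negative $t$ are always feasible, so $\Theta\preceq I/R$.

If $\omega$ is an eigenvector of $\Sigma$ with eigenvalue below 1, small positive $t$ are also feasible, so $\langle\omega,\Theta\omega\rangle=1/R$. Since $\operatorname{tr}\Theta\le1$, these eigenvectors span a space $F$ of dimension at most $R$. If $P$ is the projection onto $F$, then $\|u-Pu\|\le\|Wu\|$ for all $u$.

*Step 2: at least half of the edges of $E_1$ satisfy $\|Wu_e\|\le2J$.* Suppose not, and let $E'$ consist of the other edges of $E_1$. The unit vectors $\omega_e=Wu_e/\|Wu_e\|$ satisfy $\sum_{E'}\omega_e\omega_e^\top\preceq(2|E_1|/R)I$. Hence for each $e\in E'$, at most $(2/3)^J|E_1|$ edges $e'\in E'$ have $\langle\omega_e,\omega_{e'}\rangle>1/2$.

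Draw $J$ independent uniform hyperplanes through the origin, and give each vector its pattern of $J$ signs. One hyperplane separates two vectors with probability equal to their angle divided by $\pi$. So the expected number of $e'\in E'$ for which $\omega_{e'}$ has the pattern of $\omega_e$ is at most $2(2/3)^J|E_1|$. This number exceeds $\alpha|E_1|$ with probability at most $1/4$.

The angle between $Wu_e$ and $Wu'_e$ is at most $\arcsin(1/(2J))\le\pi/(4J)$. Their patterns therefore differ with probability at most $1/4$.

Fix hyperplanes for which at least $|E'|/2\ge|E_1|/4$ edges avoid both events, and group these edges by pattern into classes $G_j$. Then $|G_j|\le\alpha|E_1|$. The hyperplanes cut $WM_v$ into at most $(J+1)^s$ regions, so each vertex is met by at most that many classes. By the choice of $E_1$,

$$(J+1)^s\ge\sum_j\frac{\mu(G_j)}{\mu(E_1)}\ge\sum_j\Big(\frac{|G_j|}{|E_1|}\Big)^{1-\delta}\ge\frac{\alpha^{-\delta}}4,$$

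which contradicts (4).

*Step 3: rounding.* For the edges found in Step 2, the three terms of

$$u_e-u_e'=P(u_e-u_e')+(I-P)u_e-(I-P)u_e'$$

have norm at most $2J+1$. They lie in $F$, $(I-P)M_{a(e)}$ and $(I-P)M_{b(e)}$ respectively. Fix a numbered $\varepsilon$-net of the ball of radius $2J+1$ in $F$ and in every space $(I-P)M_v$, and round the three terms to these nets. The most frequent triple of numbers is shared by a set $E_2$ with

$$|E_2|\ge\tfrac12|E_1|\,\big((6J+3)/\varepsilon\big)^{-(R+2s)}.$$

On $E_2$ the first two rounded terms depend only on $a(e)$, and the third depends only on $b(e)$. This defines the $f_v$.

We have $\mu(E_1)/|E_1|\le\mu(\Omega)/|\Omega|^{1-\delta}$, so $\mu(E_2)/|E_2|\le\Lambda$ for a suitable $c_0$. Repeatedly delete any vertex $v$ whose current degree is below $\mu(v)/\Lambda$. Fewer than $\mu(E_2)/\Lambda\le|E_2|$ edges are deleted, and the remaining edges form $E$. □

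### 3.2 An Entropy Inequality

In the next lemma $A_i$ will be the $i$-th selected atom, and $w(T)$ will measure how accurately $A_T=(A_i)_{i\in T}$ locates $Z$. The telescoping sum in the proof is the one behind Han's inequality [10] and the bounds for priority and multilevel coding [2, 17]. Those bounds assume that $w(T)$ depends only on $|T|$, which we cannot assume.

**Lemma 2** *Let $s\ge2$ and $c>\kappa_s$. There is $\xi>0$ such that no finitely valued random variables $A_1,\dots,A_s$, $(Y^T)_{T\subseteq[s]}$ and nondecreasing function $w:2^{[s]}\to[0,c]$ satisfy all of the following, with entropy measured in any fixed unit:*

*(i) $H(A_i)\le1$ for all $i$;*

*(ii) $H(Y^T)\ge w(T)-\xi$ for all $T$;*

*(iii) $H(Y^T\mid A_S)\le\xi$ whenever $w(T)\le w(S)$;*

*(iv) $w(T)+w(T^c)\ge c-\xi$ for all $T$.*

*Proof* Assume (i)–(iv), and put $h(S)=H(A_S)$. Then $w(S)\le h(S)+2\xi$. For $|S|=k\ge1$ define

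$$\Gamma(S)=h(S)-\sum_{i\in S}H(A_i\mid A_{S\setminus i})=\sum_{i\in S}h(S\setminus i)-(k-1)h(S).$$

Let $w_1\le\dots\le w_k$ be the numbers $w(S\setminus i)$, and let $Y=Y^{S\setminus i_0}$, where $w(S\setminus i_0)=w_j$. By the chain rule,

$$h(S)=H(Y)-H(Y\mid A_S)+H(A_S\mid Y)\ge w_j-2\xi+\sum_{i\in S}H(A_i\mid A_{S\setminus i},Y).$$

For at least $k-j+1$ indices $i$, (iii) shows that removing $Y$ from the condition changes the summand by at most $\xi$. For the others the change is at most 1. Thus

$$w_j\le\Gamma(S)+j-1+(s+2)\xi.\tag{5}$$

Suppose that such systems exist for arbitrarily small $\xi$, and pass to a limit point of the bounded vectors $(h,w)$. In the limit, $h$ is subadditive with $h(\{i\})\le1$, we have $w\le h$, and (iv) and (5) hold with $\xi=0$. In particular $w(\emptyset)=0$, $w([s])=c$ and $\Gamma\ge0$. We show that $c\le\kappa_s$.

Let $w_*=w(\{j\})$ be the least value of $w$ on a singleton. By (5), every pair $S$ has $h(S)\le2-w_*$. If $s=2$, then $c\le2-w_*$ and $c\le1+w_*$, so $c\le3/2$. If $s\ge3$, then

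$$c\le w_*+h([s]\setminus j)\le w_*+(2-w_*)+(s-3)=s-1.$$

For the remaining bound put $x(S)=(w(S)-\Gamma(S))_+$. We have $x(S)\le k$, because $w(S)\le h(S)\le\Gamma(S)+k$. By (5) and the monotonicity of $w$,

$$\sum_{i\in S}\big(w(S)-w(S\setminus i)\big)\ge\sum_{j=1}^k(x(S)-j+1)_+\ge x(S)^2/2.$$

Denote averages over sets of size $k$ by $\bar h_k,\bar w_k,\bar\Gamma_k,\bar x_k$. Then $\bar x_k^2\le2k(\bar w_k-\bar w_{k-1})$. By (iv),

$$\sum_{k=1}^sk(\bar w_k-\bar w_{k-1})=\sum_{k=0}^s(c-\bar w_k)\le\frac{(s+1)c}2.$$

Put $u_k=(c-\bar\Gamma_k)_+$, so that $u_k\le c-\bar w_k+\bar x_k$. Using $\bar w_0=0$ and the Cauchy–Schwarz inequality, we get

$$\sum_{k=1}^su_k\le\frac{(s-1)c}2+\sqrt{s(s+1)c}.\tag{6}$$

On the other hand, telescoping gives

$$\sum_{k=2}^s\frac{\bar\Gamma_k}{k(k-1)}=\bar h_1-\frac{\bar h_s}s\le1-\frac cs,\qquad\text{so}\qquad\sum_{k=2}^s\frac{u_k}{k(k-1)}\ge c-1.$$

Let $g=u_k/c$ on $(k-1,k]$ and $g=0$ beyond $s$. Then $0\le g\le1$ and $\int_1^\infty g(t)t^{-2}dt\ge\int_1^ct^{-2}dt$. Integrating the inequality

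$$\big(g(t)-1_{t\le c}\big)\big(t^{-2}-c^{-2}\big)\le0$$

over $t\ge1$ yields $\int_1^\infty g\ge c-1$. Since $u_1=c$, it follows that $\sum_ku_k\ge c^2$. Together with (6) and $c>\kappa_s\ge(s+1)/2$, this gives $c\le(s-1)/2+\sqrt{2s}$. Hence $c\le\kappa_s$, a contradiction. □

### 3.3 Limitations of Sparse Coding on Curved Data

*Proof (Proof of Theorem 1)* Put $c=\kappa_s+\eta$ and take $\xi$ from Lemma 2. Fix $\theta\in(0,1/2)$ with $3\theta c/\eta\le\xi$, and take $c_0$ from Lemma 1 with $\delta=\theta^2/32$. Set

$$\ell=\lceil12/\theta^2\rceil,\qquad r=2\ell,\qquad\gamma=\theta,\qquad d_0=\lceil\max\{4\ell/\theta,\ 32c_0/\theta^2\}\rceil.$$

Let $n=\lceil\log_2(1/\varepsilon)\rceil$. Constants $C$, and the meaning of "large $n$", depend only on $s,\eta,L$. Entropies are in bits.

Suppose, for a contradiction, that the set $G=\{z\in B_d:e_s(\phi(z),D)\le\varepsilon\}$ has probability greater than $\varepsilon^{\theta d}\ge2^{-\theta nd}$.

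*Step 1: choice of scales.* For each cube $Q$ of level $n$ that meets $G$, take $\lfloor2^{2nd}\Pr\{Z\in G\cap Q\}\rfloor$ copies of one point of $G\cap Q$. By (3), for large $n$ the resulting multiset $\Omega_0$ satisfies

$$\tfrac122^{(2-\theta)nd}\le|\Omega_0|\le2^{2nd}.$$

A cube of level $t\le n$ contains at most $L^d2^{2nd-t\Delta}$ of its elements. For each $z\in\Omega_0$, fix the indices $i_1(z),\dots,i_s(z)$ of atoms whose span is within $\varepsilon$ of $\phi(z)$.

For $T\subseteq[s]$, let $\mathcal C_T(z,t)$ consist of the elements of $\Omega_0$ that lie in the same cube of level $t$ as $z$ and have the same indices $i_j$ for $j\in T$. Put $t_0=\lceil\theta n\rceil$, and let $p_T(z)$ maximize

$$2^{\theta dt}\,|\mathcal C_T(z,t)|\qquad\text{over }t\in\{t_0,\dots,n\}.$$

There is $\Omega\subseteq\Omega_0$ with $|\Omega|\ge|\Omega_0|/n^{2^s}$ on which every $p_T(z)$ has a constant value $p_T$. For $z\in\Omega$, maximality gives

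$$|\mathcal C_T(z,t)|\le2^{-\theta d(t-p_T)}|\mathcal C_T(z,p_T)|\qquad(p_T\le t\le n)\tag{7}$$

and

$$|\mathcal C_T(z,p_T)|\ge2^{-\theta nd}|\mathcal C_T(z,t_0)|.\tag{8}$$

Let $\zeta$ be uniform on $\Omega$, let $A_j=i_j(\zeta)$, and let $Y_t$ be the cube of level $t$ containing $\zeta$. By (8), $Y_{p_T}$ takes at most $2^{\theta nd}$ values once $A_T$ and $Y_{t_0}$ are known. By (3), $H(Y_{t_0})\le(t_0+4)d$. Together with the bound on the number of elements in a cube, this gives, for large $n$,

$$H(Y_{p_T}\mid A_T)\le3\theta nd,\qquad H(Y_t)\ge t\Delta-2\theta nd\quad(t\le n).\tag{9}$$

The main claim is that

$$p_T+p_{T^c}>(1-\theta)n\qquad\text{for every }T\subseteq[s].\tag{10}$$

Suppose that (10) fails. Write $p=p_T$ and $q=p_{T^c}$, and assume $p\le q$ by symmetry. With $\tau=2^{-\theta n}$ and $\lambda=2^{-q}\tau$ we then have

$$2^{-p}\le\tau,\qquad\varepsilon\le2\cdot2^{-p-q}\tau,\qquad\lambda\ge2^{-n}.\tag{11}$$

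*Step 2: a walk that often closes.* Regard each $z\in\Omega$ as an edge joining the left vertex $a(z)=\mathcal C_T(z,p)$ to the right vertex $b(z)=\mathcal C_{T^c}(z,q)$. Give each vertex its cardinality as weight, so that $\mu(\Omega)\le2|\Omega_0|$. Give it as subspace the span of the atoms indexed by $T$ or by $T^c$, according to its side.

Lemma 1, applied to the vectors $\phi(z)/L$, provides a subgraph $E$ and, after rescaling, vectors $f_v$ with

$$\|\phi(z)-f_{a(z)}-f_{b(z)}\|\le4L\varepsilon\qquad(z\in E).\tag{12}$$

Its degrees are at least $\mu(v)/\Lambda$, where, for large $n$,

$$\Lambda\le(c_02^n)^{c_0}\cdot2n^{2^s}\cdot2^{2\delta nd}\le2^{\theta^2nd/8}.$$

Run the simple random walk on $E$ for $2\ell$ steps from a left vertex, and call its edges $z_1,\dots,z_{2\ell}$. The two-step transition matrix on the left vertices is similar to a positive semidefinite matrix and has the eigenvalue 1. Its $\ell$-th power therefore has trace at least 1. Since there are at most $2^{2nd}$ left vertices, we can fix a starting vertex for which

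$$\Pr\{\text{the walk is closed}\}\ge2^{-2nd}.\tag{13}$$

Let $z_0$ be a point of the starting vertex and put $x_i=z_i-z_0$. Every vertex lies in one cube of level $p$, so the walk stays in a single such cube and $\|x_i\|\le2^{-p}$. Define

$$\rho_i=\max\big\{\lambda,\ \operatorname{dist}(x_i,\operatorname{span}(x_1,\dots,x_{i-1}))\big\}.$$

Put $t_i=p$ for odd $i$ and $t_i=q$ for even $i$. Thus $z_i$ is drawn at a vertex contained in a cube of level $t_i$.

*Step 3: each step is evasive.* Condition on the first $i-1$ steps, and let $t_i\le t\le n$. The event $\rho_i\le2^{-t}$ puts $z_i$ within $2^{-t}$ of a fixed affine subspace of dimension less than $2\ell$. The points of the current vertex with this property are covered by $(3\cdot2^{t-t_i})^{2\ell}$ balls of radius $2^{1-t}$. By (3) they meet at most $C^d2^{2\ell(t-t_i)}$ cubes of level $t$.

By (7) and the degree bound, each of these cubes has probability at most $\Lambda2^{-\theta d(t-t_i)}$. With $\beta=\theta d/2\le\theta d-2\ell$ we obtain

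$$\Pr\{\rho_i\le2^{-t}\mid\text{past}\}\le C^d\Lambda\,2^{-\beta(t-t_i)}.$$

Since $\rho_i\ge2^{-n}$, summing over $t$ bounds the conditional expectation of $(2^{t_i}\rho_i)^{-\beta}$ by $C^dn\Lambda$. Hence

$$\mathbb E\prod_{i=1}^{2\ell}(2^{t_i}\rho_i)^{-\beta}\le(C^dn\Lambda)^{2\ell}.\tag{14}$$

*Step 4: closed walks are degenerate.* On a closed walk the vectors $f_v$ in (12) cancel in the alternating sum, so $\|\sum_i(-1)^i\phi(z_i)\|\le C\varepsilon$. Expand

$$\phi(z_0+x)=\phi(z_0)+\phi'(z_0)x+\tfrac12\phi''(z_0)[xx^\top]+\psi(x),\qquad\|\psi'(x)\|\le L\|x\|^2.$$

The points $z_{2j-1}$ and $z_{2j}$ belong to the same right vertex, so they are within $2^{-q}$ of each other. Hence $\|\psi(x_{2j})-\psi(x_{2j-1})\|\le L2^{-2p-q}$. The matrix $\sum_i(-1)^ix_ix_i^\top$ has rank at most $r$, so (1) and (11) give

$$\Big|\Big|\Big|\sum_i(-1)^ix_ix_i^\top\Big|\Big|\Big|\le C2^{-p-q}\tau.$$

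Let $\tilde x_i=(x_i,\lambda\mathbf e_i)\in\mathbb R^{d+2\ell}$, where the $\mathbf e_i$ are orthonormal. The matrix $\tilde A=\sum_i(-1)^i\tilde x_i\tilde x_i^\top$ satisfies a bound of the same form, because its additional blocks have norm at most $C\lambda2^{-p}$.

The $\tilde x_i$ are linearly independent, and up to sign their Gram determinant is the product of the $2\ell$ nonzero eigenvalues of $\tilde A$. By Gram–Schmidt orthogonalization this determinant is at least $\prod_i\rho_i^2$. So every closed walk satisfies

$$\prod_{i=1}^{2\ell}2^{t_i}\rho_i\le(C\tau)^\ell.$$

By (14) and Markov's inequality,

$$\Pr\{\text{the walk is closed}\}\le(C^dn\Lambda)^{2\ell}(C\tau)^{\beta\ell}\le C^dn^{2\ell}2^{-\ell\theta^2nd/4}\le C^dn^{2\ell}2^{-3nd}.$$

For large $n$ this contradicts (13), uniformly in $d$. This proves (10).

*Step 5: conclusion.* Put $p_T^*=\max_{T'\subseteq T}p_{T'}$, $w(T)=cp^*_T/n$ and $Y^T=Y_{p_T^*}$. Measure entropy in units of $n\Delta/c$ bits.

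Since $\log_2K\le n\Delta/c$, condition (i) of Lemma 2 holds. Since $\Delta\ge\eta d$, the quantity $3\theta nd$ is at most $\xi$ units. As finer cubes determine coarser ones, (9) then gives (ii) and (iii). Finally, (10) gives (iv). This contradicts Lemma 2. □

### 3.4 Dictionaries and Curved Maps

The construction for Theorem 2 is the evaluation and interpolation scheme of Toom's multiplication algorithm [16], applied to the digits of $z$.

*Proof (Proof of Theorem 2)* For an integer $m\geq1$, let $\lfloor x\rfloor_m$ be obtained by rounding each coordinate of $x$ towards zero to a multiple of $1/(m\sqrt d)$. This does not increase the norm, and it moves $x$ by at most $1/m$.

Take $m$ to be a perfect square, and write $s=2k-1$ or $s=2k$. For $z\in B_d$ define

$$z_0=z,\qquad z_{j+1}=m(z_j-\lfloor z_j\rfloor_m),\qquad P(t)=\sum_{j=0}^{k-1}\lfloor z_j\rfloor_m\,t^j.$$

Then $\tilde z=P(1/m)=\lfloor z\rfloor_{m^k}$ lies in $B_d$, and $z=\tilde z+m^{-k}z_k$ with $\|z_k\|\le1$.

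The function $t\mapsto\phi(P(t))$ is a polynomial of degree at most $2k-2$. For $k=1$ this needs no assumption on $\phi$, since $P$ is constant. By Lagrange interpolation, $\phi(\tilde z)$ is a linear combination of

$$\phi(P(1)),\dots,\phi(P(2k-1)),$$

with coefficients depending only on $m$ and $k$. We take these vectors, for all $z\in B_d$, as atoms. The points $P(i)$ belong to $m^{-1}d^{-1/2}\mathbb Z^d$ and have norm bounded in terms of $s$. By (3) there are at most $(Cm)^d$ atoms. For $s=2k-1$ the error is at most $Lm^{-k}$.

For $s=2k$ we also use the atom $\phi'(\lfloor z\rfloor_{\sqrt m})\lfloor z_k\rfloor_{\sqrt m}$, with coefficient $m^{-k}$. There are at most $(9\sqrt m)^{2d}$ such atoms, and this one is within $2L/\sqrt m$ of $\phi'(z)z_k$. By Taylor's formula the error is at most $3Lm^{-k-1/2}$.

In both cases the error is at most $3Lm^{-(s+1)/2}$. Choose $m$ to be the least square that makes this at most $\varepsilon$. □

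For the flat map, the $s$ digits $\lfloor z_j\rfloor_m$ with $0\le j<s$ give error $m^{-s}$ from $(9m)^d$ atoms. This is the sharpness of the union bound mentioned in the introduction.

*Proof of (2)* By (1) with $A=0$ and Taylor's formula,

$$\|\phi(z)-\phi(z')\|\ge\|z-z'\|/(2L)\qquad\text{whenever }\|z-z'\|\le L^{-2}.$$

Covering $B_d$ by $C^d$ sets of diameter $L^{-2}$ shows that $X$ lies in any given ball of radius $2\varepsilon$ with probability at most $C^d\varepsilon^\Delta$. The points of norm at most $L$ within $\varepsilon$ of an $s$-dimensional subspace are covered by $(3L/\varepsilon)^s$ such balls. Now sum over at most $K^s$ subspaces. □

*Verification of Example 1* For $\phi(z)=(z,zz^\top)$ with the Frobenius norm, the derivative bounds are immediate, and

$$\phi'(z)v+\phi''(z)[A]=(v,\ zv^\top+vz^\top+2A).$$

If this vector has norm $t$, then $\|v\|\le t$ and $|||A|||\le3t/2$, which gives (1).

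The Gaussian feature map is isometric to $\phi(z)=e^{i\langle g,z\rangle}\in L^2$, where $g$ is standard normal. By Hölder's inequality, its derivatives up to order three have norm at most $\sqrt{15}$. Moreover,

$$\|\phi'(z)v+\phi''(z)[A]\|^2=\|v\|^2+(\operatorname{tr}A)^2+2\|A\|_F^2,$$

which gives (1). □

*Verification of Example 2* Write $A=\sum_{i=1}^r\pm x_ix_i^\top$, treating each choice of signs separately. The parameters $(z,v,x_1,\dots,x_r)$, with $z$ near $B_d$ and $(v,A)\ne0$, form an open set of dimension $(r+2)d<N$. For each such parameter, the linear map $q\mapsto q'(z)v+q''[A]$ is onto $\mathbb R^N$.

The pairs consisting of a parameter and a map $q$ for which the left side of (1) vanishes for $\phi_0+q$ therefore form a $C^1$ manifold of codimension $N$. Its dimension is less than that of the space of quadratic maps, so its projection to that space is a null set. For all other $q$, (1) holds for some $L$ by homogeneity and compactness. □

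## References

1. Akçakaya, M., Tarokh, V.: Performance bounds on sparse representations using redundant frames. arXiv:cs/0703045 (2007)
2. Albanese, A., Blömer, J., Edmonds, J., Luby, M., Sudan, M.: Priority encoding transmission. IEEE Trans. Inf. Theory **42**(6), 1737–1744 (1996)
3. Allard, W.K., Chen, G., Maggioni, M.: Multi-scale geometric methods for data sets II: geometric multi-resolution analysis. Appl. Comput. Harmon. Anal. **32**(3), 435–462 (2012)
4. Babenko, A., Lempitsky, V.: Additive quantization for extreme vector compression. In: Proceedings of CVPR (2014)
5. Charikar, M.: Similarity estimation techniques from rounding algorithms. In: Proceedings of STOC, pp. 380–388 (2002)
6. Erdős, P., Simonovits, M.: Some extremal problems in graph theory. In: Combinatorial Theory and Its Applications I, pp. 377–390. North-Holland, Amsterdam (1970)
7. Fletcher, A.K., Rangan, S., Goyal, V.K., Ramchandran, K.: Denoising by sparse approximation: error bounds based on rate-distortion theory. EURASIP J. Appl. Signal Process. (2006)
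8. Forster, J.: A linear lower bound on the unbounded error probabilistic communication complexity. J. Comput. Syst. Sci. **65**(4), 612–625 (2002)
9. Guruswami, V., Lyu, X., Yuan, W.: Cell-probe lower bounds via semi-random CSP refutation: simplified and the odd-locality case. arXiv:2507.22265 (2025)
10. Han, T.S.: Nonnegative entropy measures of multivariate symmetric correlations. Inf. Control **36**(2), 133–156 (1978)
11. Korten, O., Pitassi, T., Impagliazzo, R.: Stronger cell probe lower bounds via local PRGs. In: Proceedings of FOCS (2025). ECCC TR25-030
12. Maggioni, M., Minsker, S., Strawn, N.: Multiscale dictionary learning: non-asymptotic bounds and robustness. J. Mach. Learn. Res. **17** (2016)
13. Maurer, A., Pontil, M.: K-dimensional coding schemes in Hilbert spaces. IEEE Trans. Inf. Theory **56**(11), 5839–5846 (2010)
14. Maurer, A., Pontil, M., Baldassarre, L.: Lower bounds for sparse coding. In: Vovk, V., et al. (eds.) Measures of Complexity, Chap. 24. Springer (2015)
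15. Michaud, E.J., Gorton, L., McGrath, T.: Understanding sparse autoencoder scaling in the presence of feature manifolds. arXiv:2509.02565 (2025)
16. Toom, A.L.: The complexity of a scheme of functional elements realizing the multiplication of integers. Dokl. Akad. Nauk SSSR **150**(3), 496–498 (1963)
17. Yeung, R.W., Zhang, Z.: On symmetrical multilevel diversity coding. IEEE Trans. Inf. Theory **45**(2), 609–621 (1999)
18. Zaher, E., Trzaskowski, M., Nguyen, Q., Roosta, F.: The geometric wall: manifold structure predicts layerwise sparse autoencoder scaling laws. arXiv:2605.09887 (2026)
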